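# Certifying Multiphase Power Flow Across All Tie-Switch Configurations: Sharp Bounds on Braess's Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization and learning methods for reconfigurable feeders rely on a power flow solver that must work in exponentially many topologies. Existing solvability certificates treat one topology at a time. Checking the radial one is not enough, because closing a switch can reduce the load a feeder can serve. We determine the worst-case size of this loss. With $n$ equally sized loads, closing tie switches can reduce the voltage-limited loadability by a factor $\Theta(\log n)$ when all lines share one construction, and by $\Theta(n^{\sin^2(\gamma/2)})$ when their impedances have angular spread $\gamma>0$. The upper bounds come from a certificate that uses one eigenvalue of the all-open feeder. It guarantees existence, uniqueness, voltage limits, and convergence of the fixed-point solver and its truncated Jacobians, for every switch configuration and every dispatch within given ratings. The lower bounds need only $O(\log^3 n)$ switches. For general loads, no polynomial-time certificate has a better exponent unless P = NP.

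## I. Introduction

Tie switches turn one distribution feeder into exponentially many networks. Nguyen et al. [1] train a single AC optimal power flow surrogate across these networks, with up to 45 switches, by differentiating through a fixed-point power flow solver. Their gradient analysis assumes a contraction inequality in every configuration. The inequality is easy to test for one configuration, but not for $2^{45}$.

The solvability literature has the same limitation. Fixed-point conditions are available for single-phase [2]–[4] and multiphase [5], [6] networks, and each is stated for one admittance matrix. Recent certified contingency screening also tests topologies individually [7].

If closing a switch could only help, one test would suffice. However, new lines can degrade a power network. This form of Braess's paradox is documented for line loading and synchronization [8]–[10] and for the solvability of DC grids [11]. For traffic networks, Roughgarden [12] found the exact worst-case severity of the paradox and a matching hardness result. We know of no counterpart for AC loadability. The obstacle is that networks with unequal $R/X$ ratios or coupled phases have no maximum principle: a passive network can amplify a voltage without bound [13].

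Our upper bound replaces the maximum principle by the $L^p$-dissipativity method of Cialdea and Maz'ya [14], developed as $p$-ellipticity by Carbonaro and Dragičević [15]. The critical relation $\cos\gamma=1-2/p$ comes from that theory. The logarithmic case parallels estimates for the torsion function [16]. Our lower bound draws on polyphase filters [17] and on irregular solutions of complex elliptic equations [18].

The contributions are as follows.

1. <u>One certificate for all configurations.</u> A computation on the all-open feeder certifies the nonlinear multiphase power flow for every setting of the tie switches (Theorem 1).
2. <u>Exact severity of the paradox.</u> We determine the worst loss of loadability up to constant factors. Unequal $R/X$ ratios and unequal phase coupling each suffice to make it polynomial (Theorem 2).
3. <u>Optimality among efficient certificates.</u> Improving the exponent of the certificate is NP-hard (Theorem 3).

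**Notation.** The imaginary unit is $\jmath$. On $\mathbb C^m$, $|\cdot|$ is the Euclidean norm, and angles refer to the real inner product $\langle\mathbf a,\mathbf b\rangle=\Re(\mathbf b^*\mathbf a)$. The norm $\|\cdot\|_\infty$ of a vector is its largest entry in modulus. For a branch $e=(a,b)$, $\Delta_e\mathbf u=\mathbf u_a-\mathbf u_b$. Implied constants depend only on the fixed parameters $m,\gamma,\sigma,\epsilon$ introduced below.

## II. Power Flow Formulation

The feeder has buses $0,1,\dots,n$, each with $m$ phases. Bus 0 is the substation, whose phase voltages are fixed and have unit modulus. The fixed branches connect all buses. The remaining branches are tie switches, with status vector $\mathbf z$ (1 for closed). Branch $e$ has an invertible series admittance $\mathbf y_e\in\mathbb C^{m\times m}$, and parallel branches are allowed.

Let $\mathbf Y(\mathbf z)$ be the admittance matrix with the substation removed, and let $\mathbf R(\mathbf z)=\mathbf Y(\mathbf z)^{-1}$. For wye-connected constant-power injections $\mathbf s$, the power flow equation is

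$$\mathbf v=\mathbf w+\mathbf R(\mathbf z)\operatorname{diag}(\overline{\mathbf v})^{-1}\overline{\mathbf s}=:\mathbf G(\mathbf v),\tag{1}$$

where $\mathbf w$ repeats the substation voltage at each bus. We call $\mathbf u=\mathbf v-\mathbf w$ the deviation and set $\mathbf u_0=0$.

Bus $k$ has a rating $\mu_k\ge0$ that bounds its net injection, and $\mu_{\rm tot}=\sum_k\mu_k>0$. The *stress* of a configuration is

$$\xi(\mathbf z)=\max\Big\{\max_k|(\mathbf R(\mathbf z)\mathbf i)_k|\;:\;|\mathbf i_l|\le\mu_l\text{ for all }l\Big\}.$$

For one phase and equal ratings, this is the quantity $\|\mathbf R(\mathbf z)\|_\infty s^{\max}$ of [1, Assumption 1].

Fix a voltage tolerance $0<\epsilon<1/2$. The next lemma is the usual contraction argument [3], [6]. All proofs are in the Appendix.

**Lemma 1 (One configuration).** *Suppose $\xi(\mathbf z)\le\epsilon(1-\epsilon)$ and $|\mathbf s_k|\le\mu_k$ for all $k$. Then (1) has exactly one solution with all magnitudes at least $1-\epsilon$, and it satisfies $\|\mathbf v-\mathbf w\|_\infty\le\epsilon$. Iterating $\mathbf G$ from $\mathbf w$ converges to it at rate $\epsilon/(1-\epsilon)$. At this solution, the $M$-step Jacobian of [1] gives every directional derivative with relative error at most $(\epsilon/(1-\epsilon))^M$ in $\|\cdot\|_\infty$.*

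## III. Proposed Certificate

### A. Method Overview

Closing a switch can increase $\xi$, but it can only increase the Dirichlet energy of a real function on the buses. We therefore bound $\xi(\mathbf z)$ by constants in energy inequalities, which need to be computed only at $\mathbf z=\mathbf 0$. The cost of this step depends on how much the lines differ from one another.

### B. Angular Spread

**Assumption 1.** *There are $\gamma\in[0,\pi/2)$ and an invertible $\mathbf T\in\mathbb C^{m\times m}$ with $\|\mathbf T\|_2=1$ such that, for every branch $e$ and every $\mathbf d\ne0$, the angle between $\mathbf d$ and $\mathbf T\mathbf y_e\mathbf d$ is at most $\gamma$.*

The matrix $\mathbf T$ acts as a reference line impedance. The assumption does not restrict line lengths or topology. If all impedance matrices are positive multiples of one matrix, then $\gamma=0$, however strongly the phases are coupled. For one phase, $\gamma$ is half the range of the impedance angles. Define

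$$\alpha=\sin^2(\gamma/2).$$

Single-phase resistive–inductive networks have $\gamma\le\pi/4$, and hence $\alpha<0.147$.

### C. Certificate and Guarantee

Let $\omega_e$ be the smallest singular value of $\mathbf T\mathbf y_e$. For a real function $\varphi$ on the buses with $\varphi_0=0$, put

$$D_{\mathbf z}(\varphi)=\sum_{e\text{ in service}}\omega_e(\Delta_e\varphi)^2.$$

Write $D_{\mathbf 0}(\varphi)=\varphi^\top\mathbf L\varphi$, and define

$$\beta=\lambda_{\max}\big(\mathbf L^{-1}\operatorname{diag}(\mu)\big),\qquad r=\max_k(\mathbf L^{-1})_{kk},\qquad W=\frac{r\mu_{\rm tot}}{\beta}.$$

Since $D_{\mathbf z}\ge D_{\mathbf 0}$, every configuration satisfies

$$\sum_k\mu_k\varphi_k^2\le\beta D_{\mathbf z}(\varphi),\qquad \max_k\varphi_k^2\le rD_{\mathbf z}(\varphi).\tag{2}$$

The number $W$ is an effective size. Indeed, $r\min_k\mu_k\le\beta\le r\mu_{\rm tot}$, so $W\ge1$, and $W\le n$ for equal ratings.

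**Theorem 1 (All configurations).** *Under Assumption 1, every $\mathbf Y(\mathbf z)$ is invertible. For every $\eta\in(\gamma,\pi/2]$,*

$$\max_{\mathbf z}\xi(\mathbf z)\le\beta\,\frac{W^{\sin^2(\eta/2)}}{\sin\eta\,\sin(\eta-\gamma)}.\tag{3}$$

*Moreover, with an explicit constant $C_\gamma$,*

$$\max_{\mathbf z}\xi(\mathbf z)\le\beta B_\gamma(W),\qquad B_\gamma(W)=\begin{cases}e\,(1+\tfrac14\ln W),&\gamma=0,\\ C_\gamma W^{\alpha},&\gamma>0.\end{cases}\tag{4}$$

*If either bound is at most $\epsilon(1-\epsilon)$, the conclusions of Lemma 1 hold for all configurations and all injections within the ratings.*

The bounds do not depend on the number, location or strength of the ties. For example, with $\gamma=15^\circ$ and $W=1000$, the choice $\eta=45^\circ$ gives $\xi\le7.8\beta$. The plain energy estimate, which is $\eta=90^\circ$, gives about $33\beta$.

### D. Laterals with Fewer Phases

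Only branches on loops need to satisfy Assumption 1. Consider a bridge of the all-closed feeder, such as a single-phase lateral. Its current is the sum of the currents injected beyond it, whatever $\mathbf z$ is. Its voltage drop in the definition of $\xi$ is therefore at most $\|\mathbf y_e^{-1}\|_2$ times the total rating beyond it. One may contract the bridges, add the ratings of merged buses, apply Theorem 1, and then add the largest sum of bridge drops between a bus and the substation.

## IV. Worst-Case Results

### A. Setup

Fix a load pattern $\mathbf s\neq0$ and take $\mu_k=|\mathbf s_k|$. The *loadability* $\Lambda(\mathbf z)$ is the supremum of those $t$ such that, for every $t'\in[0,t]$, equation (1) with injection $t'\mathbf s$ has a solution with all magnitudes in $[1-\epsilon,1+\epsilon]$. This definition does not refer to any solver. Let $\Lambda_{\min}=\min_{\mathbf z}\Lambda(\mathbf z)$. The *Braess ratio* is $\Lambda(\mathbf 0)/\Lambda_{\min}$.

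**Assumption 2.** *Loads consume active power and lines are lossy: for some $\sigma>0$, every phase load satisfies $-\Re s_{k\phi}\ge\sigma|s_{k\phi}|$, and every branch satisfies $\Re(\mathbf i^*\mathbf y_e^{-1}\mathbf i)\ge\sigma|\mathbf i|^2/\omega_e$ for all $\mathbf i\in\mathbb C^m$.*

**Proposition 1.** *Under Assumptions 1 and 2,*

$$\frac{\epsilon(1-\epsilon)}{\beta B_\gamma(W)}\le\Lambda_{\min}\le\Lambda(\mathbf 0)\le\frac{m(1+\epsilon)^2}{\sigma^2\beta}.\tag{5}$$

### B. Severity of Braess's Paradox

**Theorem 2 (Exact severity).** *Fix $m$, $\gamma$, $\epsilon$ and $0<\sigma\le\cos\gamma$. Consider feeders with $n$ load buses, all $|\mathbf s_k|$ equal, that satisfy Assumptions 1 and 2. The supremum of their Braess ratios is*

$$\Theta(\log n)\quad\text{if }\gamma=0,\qquad\qquad\Theta\big(n^{\sin^2(\gamma/2)}\big)\quad\text{if }\gamma>0.$$

*The lower bounds hold for feeders that are radial at $\mathbf z=\mathbf 0$ and have $O(\log^3n)$ switches. If $m\ge2$ and $\sigma\le(1-\sin\gamma)/(1+\sin\gamma)$, they also hold with every $\mathbf y_e$ real, symmetric and positive definite.*

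The basic construction uses impedance angles $0$ and $\pm\gamma$. Multiplying all impedances and injections by $e^{\jmath\gamma}$ leaves (1) unchanged. For $\gamma<\pi/4$, it can therefore be built from resistive–inductive lines and lagging loads. No resonance is involved.

### C. Optimality of the Certificate

By (5), the certificate determines $\Lambda_{\min}$ in polynomial time within a factor $O(W^\alpha)$ when $\gamma>0$. It uses nothing about the ties except $\gamma$. An algorithm that examines them cannot improve the exponent.

**Theorem 3 (Hardness).** *Fix $0<\gamma<\pi/2$, $\sigma=\cos\gamma$ and $0<\delta<\alpha$. Unless P = NP, no polynomial-time algorithm approximates $\Lambda_{\min}$, or $\max_{\mathbf z}\xi(\mathbf z)$, within a factor $O(W^{\alpha-\delta})$ on feeders with rational data satisfying Assumptions 1 and 2. This holds even for single-phase feeders with one load that are radial at $\mathbf z=\mathbf 0$.*

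In the hard instances $W$ is exponentially large. Theorem 3 makes no claim about the subclass with equal loads.

## V. Conclusion

The worst loss of loadability from closing tie switches is logarithmic in the feeder size for a single line construction. Otherwise it is a power with exponent $\sin^2(\gamma/2)$. One eigenvalue computation certifies all configurations at this cost, and no efficient certificate has a better exponent unless P = NP. This gives a tractable replacement for the per-configuration contraction assumption in topology-aware surrogates.

The model omits shunts, delta connections, off-nominal transformers, and loops closed on only some phases. If sectionalizing switches may also open, the certificate must be applied to each minimal connected configuration. The lower-bound feeders are designed worst cases and are not claimed to be typical.

## Appendix

### A. Proof of Lemma 1 and Theorem 1

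**Proof of Lemma 1.** If $\mathbf v,\mathbf v'$ have all magnitudes at least $1-\epsilon$, the definition of $\xi$ gives

$$\|\mathbf G(\mathbf v)-\mathbf w\|_\infty\le\frac{\xi}{1-\epsilon}\le\epsilon,\qquad\|\mathbf G(\mathbf v)-\mathbf G(\mathbf v')\|_\infty\le\frac{\xi}{(1-\epsilon)^2}\|\mathbf v-\mathbf v'\|_\infty.$$

The last factor is at most $\epsilon/(1-\epsilon)<1$. This proves uniqueness, and Banach's theorem on the ball $\|\mathbf v-\mathbf w\|_\infty\le\epsilon$ gives existence and convergence. The same factor bounds the norm of $\mathbf A=J_{\mathbf v}\mathbf G$ at the solution. The $M$-step Jacobian is $\sum_{l<M}\mathbf A^lJ_{\mathbf s}\mathbf G=(\mathbf I-\mathbf A^M)J_{\mathbf s}\mathbf v$, which gives the last claim. ∎

Write $\chi(\eta)=\sin\eta\,\sin(\eta-\gamma)$. We pair $\eta\in(0,\pi/2]$ with the exponent $p=1/\sin^2(\eta/2)\ge2$, so that $\sin\eta=2\sqrt{p-1}/p$.

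**Lemma 2 (Kantorovich's inequality).** *If a symmetric real-linear operator $\mathbf H$ has spectrum in $[\lambda_1,\lambda_2]$ with $\lambda_1>0$, then*

$$\langle\mathbf d,\mathbf H\mathbf d\rangle\ge\frac{2\sqrt{\lambda_1\lambda_2}}{\lambda_1+\lambda_2}|\mathbf d||\mathbf H\mathbf d|.$$

*In particular, if $\lambda_2=(p-1)\lambda_1$, then $\mathbf H$ turns every vector by at most $\pi/2-\eta$.*

*Proof.* From $(\mathbf H-\lambda_1)(\lambda_2-\mathbf H)\succeq0$ we get $(\lambda_1+\lambda_2)\langle\mathbf d,\mathbf H\mathbf d\rangle\ge|\mathbf H\mathbf d|^2+\lambda_1\lambda_2|\mathbf d|^2$. Apply the AM–GM inequality. ∎

**Lemma 3 (Branch inequalities).** *Let $\mathbf d=\mathbf a-\mathbf b\neq0$. Suppose $|\mathbf j|\ge|\mathbf d|$ and the angle between $\mathbf j$ and $\mathbf d$ is at most $\gamma$.*

*(i) If $\gamma<\eta\le\pi/2$ and $\Phi(\mathbf x)=|\mathbf x|^{p-2}\mathbf x$, then*

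$$\langle\mathbf j,\Phi(\mathbf a)-\Phi(\mathbf b)\rangle\ge\chi(\eta)\big(|\mathbf a|^{p/2}-|\mathbf b|^{p/2}\big)^2.$$

*(ii) If $\gamma>0$, $p=1/\alpha$, $\tau>0$ and $\Phi(\mathbf x)=\min(|\mathbf x|,\tau)^{p-2}\mathbf x$, then*

$$\langle\mathbf j,\Phi(\mathbf a)-\Phi(\mathbf b)\rangle\ge\tau^{p-2}\cos\gamma\,\big([|\mathbf a|-\tau]_+-[|\mathbf b|-\tau]_+\big)^2.$$

*Proof.* (i) The derivative of $\Phi$ at $\mathbf x$ is symmetric, with eigenvalues $|\mathbf x|^{p-2}$ and $(p-1)|\mathbf x|^{p-2}$. Its average $\mathbf H$ over the segment from $\mathbf b$ to $\mathbf a$ satisfies $\Phi(\mathbf a)-\Phi(\mathbf b)=\mathbf H\mathbf d$. By Lemma 2, the angle $\psi$ between $\mathbf d$ and $\mathbf H\mathbf d$ is at most $\pi/2-\eta$. Thus $\gamma+\psi<\pi/2$, and

$$\langle\mathbf j,\mathbf H\mathbf d\rangle\ge\frac{\cos(\gamma+\psi)}{\cos\psi}\langle\mathbf d,\mathbf H\mathbf d\rangle\ge\frac{\sin(\eta-\gamma)}{\sin\eta}\langle\mathbf d,\mathbf H\mathbf d\rangle.$$

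Next,

$$\langle\mathbf d,\mathbf H\mathbf d\rangle\ge(|\mathbf a|-|\mathbf b|)(|\mathbf a|^{p-1}-|\mathbf b|^{p-1})\ge\frac{4(p-1)}{p^2}\big(|\mathbf a|^{p/2}-|\mathbf b|^{p/2}\big)^2.$$

The first step uses $\langle\mathbf a,\mathbf b\rangle\le|\mathbf a||\mathbf b|$. The second is the Stroock–Varopoulos inequality, which is Cauchy–Schwarz applied to $\int x^{p/2-1}dx$. Finally, $4(p-1)/p^2=\sin^2\eta$.

(ii) The left side is the average of $\langle\mathbf j,\Phi'(\mathbf x)\mathbf d\rangle$ over the segment, which meets $|\mathbf x|=\tau$ at most twice. Where $|\mathbf x|<\tau$, the derivative turns $\mathbf d$ by at most $\pi/2-\gamma$, so the integrand is nonnegative. Where $|\mathbf x|>\tau$, the integrand is at least $\tau^{p-2}\cos\gamma\,|\mathbf d|^2$. Let $\zeta\le1$ be the fraction of the segment in this second region. The function $[|\mathbf x|-\tau]_+$ changes by at most $\zeta|\mathbf d|$ along the segment, and $\zeta\ge\zeta^2$. ∎

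**Proof of Theorem 1.** Let $\mathbf Y(\mathbf z)\mathbf u=\mathbf i$ with $|\mathbf i_k|\le\mu_k$. For any $\Phi$ with $\Phi(0)=0$, summation by parts gives

$$\sum_{e\text{ in service}}\langle\mathbf T\mathbf y_e\Delta_e\mathbf u,\Delta_e\Phi(\mathbf u)\rangle=\sum_k\langle\mathbf T\mathbf i_k,\Phi(\mathbf u_k)\rangle\le\sum_k\mu_k|\Phi(\mathbf u_k)|.\tag{6}$$

If $\mathbf i=0$ and $\Phi$ is the identity, the equality forces every $\Delta_e\mathbf u=0$. Hence $\mathbf Y(\mathbf z)$ is invertible.

Apply Lemma 3(i) to each branch with $\mathbf j=\mathbf T\mathbf y_e\Delta_e\mathbf u/\omega_e$. Let $X=D_{\mathbf z}(\varphi)$ for $\varphi_k=|\mathbf u_k|^{p/2}$. By (6), Hölder's inequality and (2),

$$\chi X\le\sum_k\mu_k|\mathbf u_k|^{p-1}\le\mu_{\rm tot}^{1/p}(\beta X)^{1-1/p}.$$

Hence $X\le\mu_{\rm tot}\beta^{p-1}/\chi^p$. Using (2) again,

$$\sum_k\mu_k|\mathbf u_k|^p\le\mu_{\rm tot}(\beta/\chi)^p,\qquad\max_k|\mathbf u_k|^p\le W(\beta/\chi)^p.\tag{7}$$

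This proves (3). For $\gamma=0$, choose $p=2+\ln W$. Then $W^{1/p}\le e$ and $1/\chi=p^2/(4(p-1))\le(p+2)/4$, which gives (4).

For $\gamma>0$, let $p=1/\alpha>2$. The exponent $p_1=\max(2,p-1)$ is less than $p$, so its paired angle $\eta_1$ exceeds $\gamma$. Put $\chi_1=\chi(\eta_1)\le\cos\gamma$. The first bound in (7) at exponent $p_1$, together with Jensen's inequality, gives

$$\sum_l\mu_l|\mathbf u_l|^{p-1}\le\mu_{\rm tot}(\beta/\chi_1)^{p-1}.$$

Fix $k$ with $\mathbf u_k\neq0$ and put $\tau=|\mathbf u_k|/2$. Use Lemma 3(ii) in (6), and apply the second bound in (2) to $\varphi_l=[|\mathbf u_l|-\tau]_+$. This yields

$$\tau^{p-2}\cos\gamma\cdot\frac{\tau^2}{r}\le\mu_{\rm tot}(\beta/\chi_1)^{p-1}.$$

Therefore $\tau^p\le W(\beta/\chi_1)^p$, which is (4) with $C_\gamma=2/\chi_1$. ∎

### B. Proof of Proposition 1

The first inequality follows from Theorem 1 and Lemma 1, because $\xi$ scales linearly with the ratings. The second is immediate.

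For the third, let $\mathbf v$ be a solution within the voltage limits at $\mathbf z=\mathbf 0$ with injection $t\mathbf s$. Let $\varphi\ge0$ with $\varphi_0=0$. Orient each branch $e=(a,b)$ so that $\varphi_a\ge\varphi_b$, and put $\mathbf i_e=\mathbf y_e\Delta_e\mathbf v$. Summing the power balances with weights $\varphi_k^2$ gives

$$t\sum_{k,\phi}\varphi_k^2s_{k\phi}=\sum_e\Big(\varphi_a^2\,\mathbf i_e^*\mathbf y_e^{-1}\mathbf i_e+(\varphi_a^2-\varphi_b^2)\,\mathbf i_e^*\mathbf v_b\Big).$$

The left side has real part at most $-t\sigma\sum_k\mu_k\varphi_k^2$. The term of branch $e$ has real part at least

$$\frac{\sigma}{\omega_e}\varphi_a^2|\mathbf i_e|^2-2\varphi_a(\Delta_e\varphi)|\mathbf i_e||\mathbf v_b|\ge-\frac{\omega_e}{\sigma}(\Delta_e\varphi)^2|\mathbf v_b|^2.$$

Thus $t\sigma^2\sum_k\mu_k\varphi_k^2\le m(1+\epsilon)^2D_{\mathbf 0}(\varphi)$. The quotient $\sum_k\mu_k\varphi_k^2/D_{\mathbf 0}(\varphi)$ attains its maximum $\beta$ at a nonnegative function, since $D_{\mathbf 0}(|\varphi|)\le D_{\mathbf 0}(\varphi)$. ∎

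### C. A Passive Amplifier with Optimal Gain

In this subsection networks are single-phase and linear, and the substation has deviation 0. A *$Q$-amplifier* consists of an input bus $x$ and inner buses, one of which is the output $o$, such that:

- every inner bus has a line of admittance 1 to the substation;
- all other branches, called its ties, have admittance angles in $[-\gamma,\gamma]$;
- the branches at $x$ have positive real admittances with sum at most $Q$.

Hold $u_x=1$ and inject nothing at the inner buses. Their admittance matrix has Hermitian part $\succeq\mathbf I$, so its inverse exists and has norm at most 1. Let $g=u_o$ be the *gain* and $Y_{\rm in}$ the current drawn from $x$.

Summation by parts gives $Y_{\rm in}=\sum_ey_e|\Delta_eu|^2$. Cauchy–Schwarz over the branches at $x$ then gives $|Y_{\rm in}|^2\le Q\,\Re Y_{\rm in}$. Hence

$$|g|^2\le\Re Y_{\rm in}\le|Y_{\rm in}|\le Q.\tag{8}$$

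**Lemma 4.** *Let $\gamma>0$. For all large $Q$ there is a $Q$-amplifier with $O(\log^3Q)$ buses and branches, admittances of modulus $O(Q)$, and gain $|g|=\Omega(Q^\alpha)$.*

*Proof.* We build rings of buses from the output toward the input, prescribing their deviations.

At each moment, the newest ring has $N$ buses whose deviations are equally spaced on a circle of radius $\varrho$ about 0. Kirchhoff's law holds at all older rings. A bus of the newest ring with deviation $u$ still needs an inflow $\kappa u$, where $\kappa\ge1$ is real. Put $h=N\kappa$ and $\theta=\pi/N$.

Start with $\varrho=\kappa=1$ and a large constant $N=N_0$. Any bus of this first ring serves as $o$. There are two kinds of step.

*Gain step.* Let $\nu=\tan(\gamma/2)$ and

$$f(\theta)=\cos\gamma-e^{\nu\theta}\cos(\gamma+\theta).$$

Add a ring of $N$ buses with radius $e^{-\nu\theta}\varrho$, rotated by $\theta$. Join each new bus, with deviation $u'$, to the two old buses with deviations $e^{\nu\theta\pm\jmath\theta}u'$, using admittances $ce^{\pm\jmath\gamma}$.

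An old bus with deviation $u$ receives

$$c\sum_\pm e^{\pm\jmath\gamma}\big(e^{-\nu\theta\mp\jmath\theta}-1\big)u=-2cf(-\theta)\,u.$$

A new bus sends out

$$c\sum_\pm e^{\pm\jmath\gamma}\big(1-e^{\nu\theta\pm\jmath\theta}\big)u'=2cf(\theta)\,u'.$$

Since $\nu+\jmath=\jmath e^{-\jmath\gamma/2}/\cos(\gamma/2)$, we have $f(0)=0$, $f'(0)=\nu$ and $f''(0)=\nu^2/\alpha$. For large $N_0$, both $f(\theta)$ and $-f(-\theta)$ are therefore positive. Choose $c=-\kappa/(2f(-\theta))$, and put $q=-f(\theta)/f(-\theta)$. Including the unit lines of the new buses, we obtain

$$\varrho'=e^{-\nu\theta}\varrho,\qquad h'=qh+N,\qquad\ln q=\frac{\nu\theta}{\alpha}+O(\theta^3).\tag{9}$$

There is no quadratic term because $\ln q$ is odd in $\theta$.

*Split step.* Let $\vartheta=\theta/2$. For each old bus with deviation $u$, add two buses with deviations

$$u'_\pm=\frac{\sin(\gamma+\vartheta)}{\sin\gamma}e^{\pm\jmath\vartheta}u,\qquad\text{so that}\qquad u'_\pm-u=\frac{\sin\vartheta}{\sin\gamma}e^{\pm\jmath(\gamma+\vartheta)}u.$$

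The $2N$ new deviations are equally spaced. Join the two new buses to the old one by admittances $ce^{\mp\jmath\gamma}$, with $c=\kappa\sin\gamma/\sin2\vartheta$. The two currents are $\kappa e^{\pm\jmath\vartheta}u/(2\cos\vartheta)$. They sum to $\kappa u$, and they are the same positive multiple of $u'_+$ and $u'_-$, respectively. Thus

$$\varrho'=(1+O(1/N))\varrho,\qquad h'=(1+O(1/N))h+2N.\tag{10}$$

*Schedule.* For $N=N_0,2N_0,4N_0,\dots$, perform a stage of $N^2$ gain steps followed by one split step. By (9), these gain steps multiply $h$ by $e^{\Omega(N)}$. So $h\ge e^{\Omega(N)}$ throughout every stage after the first.

By (9) and (10), the absolute changes of $\ln(\varrho h^\alpha)$ during such a stage sum to

$$N^2\cdot O(N^{-3})+O(N^{-1})+O\big(N^3e^{-\Omega(N)}\big).$$

This is summable over the stages. Hence $\varrho h^\alpha=O(1)$ at all times.

Because $h\ge N$, one step multiplies $h$ by at most a constant. Stop just before $h$ first exceeds $Q$. Then $h=\Theta(Q)$, $\varrho=O(Q^{-\alpha})$ and $N=O(\log Q)$. There are $O(N^3)$ buses and branches, and each $c$ is $O(Q)$.

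*Input.* Join each bus of the last ring to its own terminal by the real admittance $\kappa$. Holding each terminal at twice the deviation of its bus supplies the required inflow. By uniqueness, the prescribed deviations are then the actual ones.

By linearity, $u_o=\sum_lg_lU_l$, where the $U_l$ are the terminal deviations. We have just exhibited values with $|U_l|=2\varrho$ and $|u_o|=1$. So $\sum_l|g_l|\ge1/(2\varrho)$. Selecting terms by the sign of their real or imaginary parts gives a set $\mathcal S$ with

$$\Big|\sum_{l\in\mathcal S}g_l\Big|\ge\frac1{8\varrho}.$$

Identify the terminals in $\mathcal S$ with $x$ and the others with the substation. The branches at $x$ have total admittance at most $h\le Q$, and $|g|\ge1/(8\varrho)=\Omega(Q^\alpha)$. ∎

### D. Proof of Theorem 2

The upper bounds follow from (5) and $W\le n$. For the lower bounds we first take $m=1$, $T=1$, substation voltage 1, and $s_k=-1$ at every bus. Uncoupled copies extend these examples to any $m$.

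**Case $\gamma>0$.** Take the amplifier of Lemma 4 with $Q=n$, and let $n_a=O(\log^3n)$ be its number of inner buses. Make its ties the switches. Join $x$ to the substation by admittance $n$. Attach the remaining $n-n_a-1$ buses to $x$ as leaves, using unit lines.

At $\mathbf z=\mathbf 0$ the feeder is a tree with $\xi\le2$. Lemma 1 gives $\Lambda(\mathbf 0)\ge\epsilon(1-\epsilon)/2$.

Now close all switches. A current injected at a leaf passes unchanged to $x$. The block of $\mathbf R$ on $x$ and the inner buses is the inverse of a matrix with Hermitian part $\succeq\mathbf I$, so its entries have modulus at most 1. Also $R_{xx}=1/(n+Y_{\rm in})$ and $R_{ox}=gR_{xx}$. By (8),

$$|R_{xx}|\le1/n,\qquad|R_{ox}|\ge|g|/(2n).$$

Suppose there is a solution within the voltage limits at $t=12/|g|=O(n^{-\alpha})$. Every load current then has modulus at most $2t$. Hence $|u_x|\le2t(1+n_a)=o(1)$, and the leaf deviations are also $o(1)$, uniformly.

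The total current injected at $x$ and its leaves is therefore $-tn(1+o(1))$. For large $n$,

$$|u_o|\ge t\,(|g|/3-2n_a)\ge t|g|/4=3.$$

This violates the voltage limit at $o$. Thus $\Lambda_{\min}\le12/|g|=O(n^{-\alpha})$.

**Real admittance matrices.** Identify $\mathbb C$ with $\mathbb R^2$, and read the deviations prescribed in Lemma 4 as real two-phase vectors. Real admittances become multiples of the identity. Replace a tie with admittance $ce^{\pm\jmath\gamma}$ and prescribed drop $d\ne0$ by the real-linear map

$$\zeta\mapsto c\Big(\sec\gamma\;\zeta+(e^{\pm\jmath\gamma}-\sec\gamma)\,(d/\overline d)\,\overline\zeta\Big).$$

This map sends $d$ to the same current as before. Its matrix is symmetric, with eigenvalues $c(\sec\gamma\pm\tan\gamma)$. Lemma 2 gives Assumption 1 with $\mathbf T=\mathbf I$, and the eigenvalue ratio gives Assumption 2.

The coefficients $g_l$ are now real $2\times2$ matrices with $\sum_l\|g_l\|_2\ge1/(2\varrho)$. Selecting one entry and one sign gives a set $\mathcal S$ with gain $\|g\|_2\ge1/(16\varrho)$. The matrix $Y_{\rm in}$ is a Schur complement, so $0\preceq Y_{\rm in}\preceq n\mathbf I$. Hence some column of $R_{ox}=g(n\mathbf I+Y_{\rm in})^{-1}$ has norm at least $\|g\|_2/(3n)$.

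Put all loads on that phase. The preceding argument applies with $t$ a larger constant multiple of $1/\|g\|_2$. For $m>2$, add uncoupled unloaded phases, using on each branch the modulus of its original scalar admittance.

**Case $\gamma=0$.** Let $L=\lfloor\log_4n\rfloor$. For $k=1,\dots,L$, lateral $k$ is a path from the substation through buses $(k,1),\dots,(k,k)$. The line entering $(k,\ell)$ has conductance $4^{L-k}2^{k-\ell}$. Attach $4^{L-k}$ leaves to $(k,k)$ by unit lines. This uses at most $n$ buses. Attach any others to the substation by unit lines.

The line entering $(k,\ell)$ feeds at most $4^{L-k}(k-\ell+2)$ buses. Therefore

$$\xi(\mathbf 0)\le1+\sum_{d\ge0}(d+2)2^{-d}=7,$$

and $\Lambda(\mathbf 0)\ge\epsilon(1-\epsilon)/7$.

Place a resistive tie between $(k,\ell)$ and $(k+1,\ell)$ for all $\ell\le k<L$, and close all ties. As their conductance tends to infinity, buses with the same $\ell$ merge and the laterals become one path. Its $\ell$-th section has conductance at most $2\cdot4^{L-\ell}$ and feeds at least $4^{L-\ell}$ buses. So, for a large finite tie conductance, some entry of $\mathbf R\mathbf 1$ is at least $L/3$.

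With real conductances, any power flow solution at level $t$ satisfies

$$\big[\mathbf Y(\mathbf 1-|\mathbf v|^2)\big]_k=2t+\sum_{e\ni k}y_e|\Delta_ev|^2\ge2t,$$

where $|\mathbf v|^2$ is taken entrywise. Since $\mathbf R$ is entrywise nonnegative, $1\ge2tL/3$. Thus $\Lambda_{\min}\le3/(2L)$. ∎

### E. Proof of Theorem 3

We use the following result [19]: unless P = NP, the number $\ell^*$ of edges in a longest simple path of an undirected graph $\Gamma$ cannot be approximated within any constant factor in polynomial time.

**Construction.** Fix a vertex $b_0$ and an integer $L\le|V(\Gamma)|$. Put $E=2L|E(\Gamma)|$, $Q=E^K$ and $P=4E^2Q$, where $K$ is a large constant.

Build the amplifier of Lemma 4 for a fixed rational angle $\gamma'<\gamma$ with $\alpha'=\sin^2(\gamma'/2)>\alpha-\delta/4$. Round its ties to $O(\log Q)$ significant bits, keeping those at $x$ real and rounding them down. The inner admittance matrix has inverse of norm at most 1, and all admittances are $O(Q)$. So the result is a rational $Q$-amplifier with angles at most $\gamma$ and $|g|=\Omega(Q^{\alpha'})$. It is computable in polynomial time.

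A *gadget* from bus $a$ to bus $b$ consists of:

- this amplifier, with its ties as switches;
- a fixed line of admittance $P$ from $x$ to the substation;
- an end switch of admittance $P$ from $a$ to $x$;
- an end switch of admittance 1 from $o$ to $b$.

Create one bus for each vertex of $\Gamma$. For each oriented edge $(a,b)$ and each level $\ell=1,\dots,L$, add a gadget from $a$ to $b$ with all admittances multiplied by $P^{-\ell}$. There are $E$ gadgets. Join $b_0$ to the substation by admittance 1, and every other vertex bus by admittance $P^{-L}$. The only load is $s_{b_0}=-1$.

The all-open feeder is a star with $\beta=1$ and $W=P^L$. Let $\mathbf u$ be the response to a unit current at $b_0$, so that $\xi(\mathbf z)=\|\mathbf u\|_\infty$. A solution within the limits at level $t$ has load current at least $t/(1+\epsilon)$ and deviations at most $2+\epsilon$. Together with Lemma 1, this gives

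$$\epsilon(1-\epsilon)\le\Lambda(\mathbf z)\,\xi(\mathbf z)\le4.$$

It therefore suffices to prove hardness for $\max_{\mathbf z}\xi(\mathbf z)$.

**One gadget.** Consider an unscaled gadget with both end switches closed and its ties in any state. Let $\mathbf Z$ be the impedance matrix of its own buses when $a$ and $b$ are grounded. This matrix is symmetric. The currents entering the gadget from $a$ and $b$ are $Au_a-Fu_b$ and $A'u_b-Fu_a$, where

$$A=P(1-PZ_{xx}),\qquad A'=1-Z_{oo},\qquad F=PZ_{ox}.$$

Let $g'$ and $Y'_{\rm in}$ be the gain and input current of the amplifier in this state, with a second unit line at $o$. They satisfy (8). We have $Z_{xx}=1/(2P+Y'_{\rm in})$, $Z_{ox}=g'Z_{xx}$ and $\Re(1/Z_{oo})\ge2$. Hence

$$\Re A\ge\frac P2,\qquad\Re A'\ge\frac12,\qquad|A'|\le\frac32,\qquad\frac{|g'|}3\le|F|\le\frac{\sqrt Q}2=\frac{\sqrt P}{4E}.\tag{11}$$

If all ties are closed, Thévenin's theorem gives $g'=g/(1+Z_{\rm out})$ with $|Z_{\rm out}|\le1$. In that case $|F|\ge|g|/6$.

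In every switch state, the impedance matrix of the gadget's own buses has norm at most 1. Their deviations are thus at most $(P+1)\max(|u_a|,|u_b|)$ in modulus.

**A long path gives large stress.** Suppose $b_0,b_1,\dots,b_L$ is a simple path. For each $\ell$, close all switches of the level-$\ell$ gadget from $b_{\ell-1}$ to $b_\ell$. Leave all other switches open.

A real admittance in series with a passive network has combined admittance of no larger modulus. So the line at $b_\ell$ and the gadgets beyond it together present an admittance of modulus at most $2P^{-\ell}$. It follows that $|u_{b_0}|\ge1/2$ and

$$|u_{b_\ell}|\ge\frac{|F|}{3/2+2}|u_{b_{\ell-1}}|\ge\frac{|g|}{21}|u_{b_{\ell-1}}|.$$

Since $P=4Q^{1+2/K}$, for large enough $K$ and $L$ we obtain

$$\max_{\mathbf z}\xi(\mathbf z)\ge P^{(\alpha-\delta/2)L}.\tag{12}$$

**Large stress needs a long path.** Take any $\mathbf z$ and eliminate the gadget buses. A gadget with exactly one end switch closed becomes a shunt with nonnegative real part. At a vertex $b\ne b_0$, Kirchhoff's law reads

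$$d_bu_b=\sum P^{-\ell}Fu_a.$$

Here $d_b$ is the diagonal entry of the reduced admittance matrix. The sum runs over at most $E$ gadgets that meet $b$ and have both end switches closed, and $a$ denotes the other end.

Put $\rho_b=\Re d_b>0$ for every vertex. By (11), each such gadget satisfies

$$P^{-\ell}|F|\le\frac1{2E}\min\big(\sqrt{\rho_a\rho_b},\;\sqrt P\,\rho_b\big).$$

If $u_b\ne0$, the largest term of the sum therefore gives a neighbor $a$ of $b$ in $\Gamma$ with

$$\sqrt{\rho_b}\,|u_b|\le\tfrac12\sqrt{\rho_a}\,|u_a|,\qquad|u_b|\le\sqrt P\,|u_a|.$$

Repeat this step from $a$. The first inequality prevents any vertex from recurring, so the steps trace a simple path that ends at $b_0$. Passivity gives $|u_{b_0}|\le1$, and the second inequality then gives $|u_b|\le P^{\ell^*/2}$. Including the gadget buses,

$$\max_{\mathbf z}\xi(\mathbf z)\le2P^{1+\ell^*/2}.\tag{13}$$

**The gap.** If $\ell^*\le\delta L/2$, the bound (13) is smaller than the bound (12) by a factor of at least

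$$\tfrac12\,W^{\alpha-\delta}P^{\delta L/4-1}.$$

For $L$ above a constant, an $O(W^{\alpha-\delta})$-approximation thus distinguishes this case from the existence of an $L$-edge simple path starting at $b_0$. Trying all $b_0$ and $L$, and handling bounded $L$ by exhaustive search, approximates $\ell^*$ within the constant factor $2/\delta$. By [19], this implies P = NP. ∎
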